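# A minimax theorem for sustained physical layer jamming in peer to peer networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jamming games usually treat interference as stationary noise. A real jammer can send any waveform, imitate legitimate nodes and change its target over time. This paper determines what that freedom is worth when the nodes have private randomness but no shared key. The main result concerns a jammer whose power limit is sustained over time, and who overhears the network only after a delay that is long compared with its bursts. For every strongly connected Gaussian network and every traffic pattern, the capacity region equals the intersection of the ordinary capacity regions under the stationary Gaussian attacks that the jammer can afford. The same holds, with memoryless attacks, for every finite-alphabet network in which no affordable attack silences a cut. Two further results concern a jammer that cannot overhear but may spend its energy in arbitrary bursts. We find the exact power that disconnects a finite-alphabet network. For strongly connected Gaussian networks, we characterize the asymptotic bounds on delivery time that are linear in the load and the jamming energy.

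## 1. INTRODUCTION

A wireless network cannot keep an adversary off its medium. Its designer therefore needs to know how much jamming power will split the network, and how much traffic survives a weaker attack.

In [1], Liu, Garnaev and Trappe study these questions for a full duplex peer to peer network. They observe that physical layer robustness is usually examined one link at a time. They compare attacks on connectivity with attacks on throughput by means of their duration, and they leave open the case of a jammer that switches attacks against a defender that learns. As is customary, their payoffs are postulated. A link fails below a threshold on the signal to interference and noise ratio (SINR), and throughput is Shannon's formula with the jammer counted as noise.

Counting the jammer as noise can be badly wrong. On a one-way Gaussian link without a shared key, a jammer as loud as the sender can transmit a false codeword and reduce the capacity to zero [2]. In a network it can also shift its power between targets, or strike the critical steps of an interactive protocol.

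Here the nodes may use any protocol, and the jammer any waveform within its limit. The contributions are as follows.

(1) **Connectivity.** Against an energy-limited jammer that cannot overhear, a finite-alphabet network stays connected exactly when the jamming power is below the cost of the cheapest silent cut. A strongly connected Gaussian network stays connected at every finite power (Theorem 1).

(2) **Throughput.** Suppose that the jammer has a sustained limit and a long reaction delay, and cannot silence a cut. Then a rate vector is achievable if and only if it is achievable against each stationary attack announced in advance (Theorem 2). Waveform design, imitation, secrecy and switching give such a jammer no advantage. This is the main result.

(3) **Duration.** In a strongly connected Gaussian network, a linear bound on delivery time holds against all energy-limited jammers that cannot overhear if and only if it holds against stationary noise (Theorem 3).

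Section 2 reviews earlier work, and Section 3 gives the model. Section 4 treats connectivity, and Section 5 treats throughput and duration. Section 6 gives examples, and Section 7 concludes.

## 2. RELATED WORKS

The standard model of a jammed link is the arbitrarily varying channel. In [3], Ahlswede showed that shared randomness can be reduced to a logarithmic number of bits. In [4], the finite channel was solved under power constraints and without shared randomness. The Gaussian link was solved with shared randomness in [5] and without it in [2].

Network results are mostly tied to one topology. In [6], the multiple access channel is solved under constraints. In [7, 8], the relay channel is bounded, and solved in special cases.

Two works on general networks are closest to ours. In [9], Kosut and Kliewer consider an independent finite link with its own unconstrained adversarial state. They give conditions under which it can be replaced by a noiseless link. They also show that a reliable return path can supply shared randomness or state estimates, and give a sufficient condition for positive rate. In our setting one power-limited jammer acts on the whole network, including every return path. In [10], Shomorony and Avestimehr prove that Gaussian noise is the worst memoryless additive noise of given variances in any network. Their noise is not chosen by an adversary over time. To our knowledge, neither the disconnecting power nor the minimax identity below was known for general networks.

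Several of our tools have earlier sources. Mixing and interleaving many copies of a code comes from [10], and the reduction of shared randomness comes from [3]. Choosing a random time scale to predict an adversarial sequence is due to Drucker [11]. Combining short lists with small keys appears in [12], and adapting a single link's rate by feedback appears in [13]. Measuring a protocol against the jammer's expenditure follows [14].

## 3. FORMULATION OF THE PROBLEM

The nodes $V=\{1,\dots,n\}$, $n\ge2$, operate in synchronous slots and in full duplex. In each slot node $i$ sends $x_i$ and receives $y_i$, and the jammer chooses a state $s$. Given $(x,s)$, the output $y$ is independent of the past. We consider two classes of networks.

A *finite network* has finite alphabets and an arbitrary law $W(y|x,s)$. Each state has a cost $\lambda(s)\ge0$, and some state has cost zero. We identify the states with standard basis vectors.

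A *Gaussian network* has real vectors $x_i,y_i,s$, with
$$y=Hx+Gs+z,\qquad \lambda(s)=\|s\|^2. \tag{1}$$
The noise $z$ is centered normal with nonsingular covariance. Over $N$ slots, each input coordinate $a$ must satisfy $\sum_t x_a(t)^2\le NP_a$ surely, where $P_a>0$. The network is *strongly connected* if the digraph with an arc $i\to j$ for each nonzero block $H_{ji}$ is strongly connected. The model behind the SINR formulas of [1] has one input coordinate per link and one output coordinate per receiver.

The *profile* of a set $I$ of slots is
$$q(I)=\frac1{|I|}\sum_{t\in I}s_ts_t^{T}.$$
Profiles are positive semidefinite matrices, and we compare them in the Frobenius norm. In a finite network they are diagonal with trace one, that is, distributions on states.

The *stationary attack* $q$ draws independent states, with law $q$ in a finite network and $\mathcal N(0,q)$ in a Gaussian one. Its mean cost is $\lambda(q)$. In a finite network it produces the channel $W_q=\sum_s q_{ss}W(\cdot|\cdot,s)$.

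In a *protocol*, each node's input depends on its own messages, its private coins and its earlier outputs. The jammer knows the protocol and the messages, but not the coins. It is of one of two kinds.

* An *energy-limited jammer* of power $J$ fixes its states in advance, subject to $\sum_t\lambda(s_t)\le NJ$.
* A *sustained jammer* has a nonempty compact set $\mathcal Q$ of profiles and must satisfy
$$\operatorname{dist}(q(I),\mathcal Q)\le b_N/|I|\quad\text{for every interval } I. \tag{2}$$
In slot $t$ it may use all inputs and outputs up to slot $t-\Delta_N$.

The burst allowance $b_N$ and the reaction delay $\Delta_N\le N$ are any sequences with
$$b_N/\sqrt N\to\infty,\qquad b_N/\Delta_N\to0. \tag{3}$$

The main example is $\mathcal Q=\{q:\lambda(q)\le J\}$ with $J>0$. Then (2) says that each interval $I$ receives energy at most $J|I|+O(b_N)$. The set $\mathcal Q$ need not be convex. It can, for instance, be a union over unknown locations of the jammer.

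### 3.1. Cost of breaking connectivity

The network is *connected* against a jammer if every node can deliver a message of positive rate to all other nodes, with error probability tending to zero.

For a finite channel $W(y|x)$, define
$$\mu(W)=\min_{\emptyset\ne D\subsetneq V}\ \max\big|W(y_{V\setminus D}|x)-W(y_{V\setminus D}|x')\big|.$$
The maximum is over all $y_{V\setminus D}$ and all $x,x'$ that agree outside $D$. If this maximum is zero, we say that $W$ *silences* $D$. Put
$$J^*=\min\{\lambda(q):\mu(W_q)=0\}, \tag{4}$$
with $J^*=\infty$ if there is no such $q$. For each fixed $D$, the minimization is a linear program.

### 3.2. Throughput under attack

The traffic is a finite set of messages $f$. Each has one source and a nonempty set of destinations among the other nodes.

A rate vector $R$ is *achievable* if protocols of length $N$ carry $N(R_f-o(1))$ bits of each message $f$ with vanishing error probability, uniformly over message values and jammer strategies. Let $\mathcal C_{\mathcal Q}$ be the set of vectors achievable against the sustained jammer.

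Let $\mathcal C(q)$ be the ordinary capacity region under the stationary attack $q$. Here $q$ is known to all nodes, and the error is averaged over independent uniform messages.

## 4. THE POWER NEEDED TO BREAK CONNECTIVITY

**Theorem 1.** *Consider an energy-limited jammer of power $J<\infty$.*

*(a) A finite network is connected if and only if $J<J^*$.*

*(b) A strongly connected Gaussian network is connected.*

The proof rests on the following lemma, which will also provide the control channel in Section 5.

**Lemma 1.** *Fix finite input and output alphabets, $\eta>0$ and an integer $T$. There are $\nu>0$ and protocols with $T$ phases of $L$ slots, in which each node holds a message of $\lfloor\nu L\rfloor$ bits, with the following property. Let the slots use any fixed sequence of channels $\mathbf W=(W_t)$. Suppose that in more than $2n$ phases the average channel has $\mu\ge\eta$. Then all nodes decode all messages with probability $1-o(1)$ as $L\to\infty$, uniformly in $\mathbf W$ and in the messages.*

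*Proof.* Each node will repeatedly transmit a sample of what it has heard, together with a fresh random key. Below, $\operatorname{av}$ denotes the average over the slots of one phase.

*Labels.* In phase $k$, each node keeps each of its outputs independently with probability $p_k\in(0,1/4]$, and replaces the others by $*$. Write $\widehat W_t$ for this thinned channel. The event that all outputs across a cut are kept shows that
$$\mu(\operatorname{av}\widehat W_t)\ge p_k^n\,\mu(\operatorname{av}W_t). \tag{5}$$

A node's first *label* consists of its name, its message and a key. Its label number $k+1$ consists of label $k$, its thinned outputs in phase $k$, and a new key. Keys are private, independent and uniform on $\{1,\dots,L\}$. If a node keeps more than $2p_kL$ outputs, it records only stars. This overflow has probability $o(1)$, and we count it as a failure.

Let $\Omega_k$ be the set of possible $k$th labels of all nodes. Then
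$$\ln|\Omega_k|\le L\Big(\nu+\sum_{j<k}g(p_j)\Big)+O(\ln L),$$
where $g(p)\to0$ as $p\to0$.

Let $C_0$ be the constant in (8) below, which depends only on the alphabets. Choose $p_T,\delta_T,p_{T-1},\delta_{T-1},\dots,p_1,\delta_1,\nu$ in this order, each sufficiently small. For large $L$ this gives
$$0<\delta_k<\min\{1,\,p_k^n\eta/C_0\},\qquad \ln|\Omega_k|\le \frac{\delta_k^4L}{200n}. \tag{6}$$

*Codewords.* Identify each input alphabet with a cyclic group, and let $X$ be their product. Each label $a\in\Omega_k$ receives a codeword $x_a$ of length $L$. A node holding that label sends $x_a$ in phase $k$.

A *monomial of degree $r$* is a function
$$t\mapsto\prod_{j=1}^r\chi_j(x_{a_j}(t)),$$
where the labels $a_j\in\Omega_k$ are distinct and the characters $\chi_j$ are nontrivial. We choose the codewords so that every monomial $\phi$ of degree $1,\dots,4n$ has $|\operatorname{av}\phi|\le\delta_k^2/2$.

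Uniform random codewords have this property with probability $1-o(1)$. Indeed, by Hoeffding's inequality, an average of $L$ independent centered complex variables of modulus at most one exceeds $u$ in modulus with probability at most $4e^{-Lu^2/8}$. By (6), there are only $O(e^{\delta_k^4L/50})$ such monomials.

It follows that, for any $[0,1]$-valued function $F$, at most $2/\delta_k^2$ monomials of degree at most $2n$ satisfy
$$|\operatorname{av}F\phi|>\delta_k.$$
To see this, take $r$ of them, multiply them by unit scalars to align these averages, and add. The Cauchy–Schwarz inequality gives $r^2\delta_k^2\le r+r^2\delta_k^2/2$. We call these monomials *heavy* for $F$.

*Lists.* For a channel sequence $\mathbf W$, define lists $\mathcal L_k\subseteq\Omega_k$ backwards, starting from $\mathcal L_{T+1}=\emptyset$. The *test functions* of phase $k$ are:

* the functions $t\mapsto\widehat W_t(y|x)$, for all $x,y$;
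* the indicators that a given subset of the labels in $\mathcal L_{k+1}$ record given symbols in slot $t$ of phase $k$.

The list $\mathcal L_k$ contains the predecessors of the labels in $\mathcal L_{k+1}$. It also contains every label occurring in a monomial that is heavy for a test function, and nothing else. By backward induction, the list sizes are bounded independently of $L$ and $\mathbf W$.

*Decoding.* A *run* is a choice of messages, keys and thinned outputs $y(t)$ without overflow. It determines all labels and all inputs $x(t)$. Call it *typical for* $\mathbf W$ if none of its labels is listed, and if in each phase $k$
$$\Big|\operatorname{av}\phi(t)\big(\mathbf 1[y(t)=y]-\widehat W_t(y|x(t))\big)\Big|\le\delta_k \tag{7}$$
for every $y$ and every monomial $\phi$ of degree at most $2n$.

The actual run is typical with probability $1-o(1)$. The lists are fixed and bounded, whereas each label contains a fresh uniform key. Condition (7) follows from Hoeffding's inequality and (6), after conditioning on the labels at the start of the phase.

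Node $d$ searches for any run that is typical for some channel sequence and gives $d$ its actual final label. It outputs the messages of that run.

*Correctness.* Let the actual run be typical for $\mathbf W$. Suppose that a second run, typical for $\mathbf W'$, has different messages but gives $d$ the same final label. Define:

* $A_k$, the set of nodes whose $k$th labels agree in the two runs;
* $K_k$, the set of nodes whose actual $k$th label is listed for $\mathbf W'$.

Both sets can only shrink as $k$ grows. Also $d\in A_k\ne V$, and $d\notin K_k$ because the second run is typical. At most $2n$ phases change either set. Hence there is a phase $k$ with
$$A_k=A_{k+1}=:A,\qquad K_k=K_{k+1}=:K,\qquad \mu(\operatorname{av}W_t)\ge\eta .$$

Put $U=K$ if $K\ne\emptyset$, and $U=A$ otherwise. Thus $\emptyset\ne U\ne V$. Let $\chi$ be a character of $X$ that is nontrivial at some node $i\notin U$. Let $\phi(t)=\chi(x(t))$, where $x(t)$ is the actual input. We claim that, for every $\zeta$,
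$$\operatorname{av}\phi(t)\mathbf 1[y_U(t)=\zeta]=O(\delta_k).$$
Here and in the rest of this proof, implied constants depend only on the alphabets.

If $U=K$, the indicator is a test function for $\mathbf W'$. The monomial $\phi$ contains the actual label of $i$, which is not listed for $\mathbf W'$. So $\phi$ is not heavy, and the claim follows.

If $K=\emptyset$, the outputs $y_U(t)$ agree in both runs. Let $x'(t)$ be the inputs of the second run. By (7) for that run, the average equals
$$\sum_{x'\in X}\operatorname{av}\phi(t)\,\mathbf 1[x'(t)=x']\,\widehat W'_t(y_U=\zeta|x')+O(\delta_k).$$
Expand each indicator in characters. Every resulting monomial has degree at most $2n$. It still contains the actual label of $i$, since that label does not occur in the second run. As $K=\emptyset$, none of these monomials is heavy. This proves the claim.

Now evaluate the same average using (7) for the actual run, and expand $\mathbf 1[x(t)=x]$ in characters. No actual label is listed for $\mathbf W$, so the nonconstant terms contribute $O(\delta_k)$. Together with the claim, this gives
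$$\frac1{|X|}\sum_{x\in X}\chi(x)\operatorname{av}\widehat W_t(y_U=\zeta|x)=O(\delta_k).$$
Thus every Fourier coefficient of $x\mapsto\operatorname{av}\widehat W_t(y_U=\zeta|x)$ that involves a node outside $U$ is $O(\delta_k)$. Taking $D=V\setminus U$ yields
$$\mu(\operatorname{av}\widehat W_t)\le C_0\delta_k. \tag{8}$$
This contradicts (5) and (6). □

*Proof of Theorem 1.* (a) Let $J<J'<J^*$. By compactness,
$$\eta=\min\{\mu(W_q):\lambda(q)\le J'\}>0.$$
Divide the slots into $T$ equal phases, leaving $O(1)$ slots unused. At least $T(1-J/J')-o(1)$ phases have mean cost at most $J'$. For large $T$ this exceeds $2n$, and Lemma 1 applies.

Conversely, let $J\ge J^*$. Take $q$ with $\lambda(q)\le J$ such that $W_q$ silences some $D$. Under this attack, the joint history of the nodes outside $D$ is independent of the messages inside $D$, by induction on the slots. They therefore decode a uniform message of positive rate from $D$ with probability $o(1)$. The attack meets the energy limit with probability at least $1/2-o(1)$, by the central limit theorem. So some permitted state sequence defeats the protocol.

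(b) Restrict each input coordinate $a$ to $\{0,\sqrt{P_a}\}$, and keep only the signs of the output coordinates. This gives a sequence of finite channels.

For each $D$, strong connectivity provides an input coordinate $a$ in $D$ and an output coordinate $b$ outside $D$ with $H_{ba}\ne0$. Switch $a$ on while all other inputs are zero. This changes $\Pr(y_b>0)$ in the same direction in every slot. If the phase has mean jamming power at most $J'$, then at least half of its slots have $\|s_t\|^2\le2J'$. In those slots the change is bounded away from zero. Hence
$$\mu(\operatorname{av}W_t)\ge\eta(J')>0. \tag{9}$$
With $T=2n+1$, every phase has bounded mean power, so Lemma 1 applies. □

When $0<J^*<\infty$, part (a) also measures duration. To first order, a jammer with energy $E$ can keep the network split for $E/J^*$ slots and no longer.

## 5. MAXMIN THROUGHPUT AND DURATION

**Theorem 2.** *Consider a sustained jammer satisfying (2) and (3). Let the network be Gaussian and strongly connected, or finite with $\mu(W_q)>0$ for all $q\in\mathcal Q$. Then, for every traffic pattern,*
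$$\mathcal C_{\mathcal Q}=\bigcap_{q\in\mathcal Q}\mathcal C(q). \tag{10}$$

On the left, one protocol faces every permitted attack. On the right, the attack is stationary and the protocol is designed for it.

The hypothesis on finite networks matters only when some cut carries no traffic. If some $W_q$ with $q\in\mathcal Q$ silences $D$, then messages leaving $D$ have rate zero on both sides of (10). So when every node has a message for every other, the two sides contain the same strictly positive vectors in every finite network.

Fix a vector $\rho>0$ of traffic proportions, and put
$$c(q)=\max\{c:c\rho\in\mathcal C(q)\}.$$
By Theorem 2, the throughput game in direction $\rho$ has the value $\inf_{q\in\mathcal Q}c(q)$, whichever player moves first.

For an energy-limited jammer of power $J$, let $C(J)$ be the largest $c$ such that $c\rho$ is achievable. The inequality $\alpha C(J)+\beta J\ge1$, for all $J$, has a direct meaning. It says that a load of $B\rho$ bits can be delivered against jamming energy $E$ within $\alpha B+\beta E$ slots, to first order as $B$ and $E$ grow proportionally.

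**Theorem 3.** *In a strongly connected Gaussian network, the following are equivalent for $\alpha>0$ and $\beta\ge0$:*

*(a) $\alpha C(J)+\beta J\ge1$ for all $J\ge0$;*

*(b) $\alpha c(q)+\beta\operatorname{tr}q\ge1$ for all profiles $q$.*

Both theorems follow from one construction. The *loss* of an execution is the largest fraction of wrong or missing bits, over all pairs of a message and one of its destinations.

**Proposition 1.** *Let $0<\varepsilon<1/4$, and consider either of the following cases.*

*(i) The network is as in Theorem 2, and $\rho\in\mathcal C(q)$ for all $q\in\mathcal Q$. Put $\gamma(q)=\gamma_0=c_0=1$. Permit the fixed state sequences that satisfy (2) with allowance $\kappa N$, where $\kappa=\kappa(\varepsilon)>0$ is sufficiently small.*

*(ii) The network is Gaussian and strongly connected. The function $\gamma(q)=\gamma_0-\gamma_1\operatorname{tr}q$, with $\gamma_1\ge0$, is at most $c(q)$ for all $q$, and $c_0=\gamma_0-\gamma_1J>0$. Permit the fixed state sequences of energy at most $NJ$.*

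*Then, for all large $N$, some protocol carries $\lfloor Nc_0\rho_f\rfloor$ bits of each message $f$ with expected loss $O(\varepsilon)$. This holds for all message values and all permitted sequences. The implied constant does not depend on $\varepsilon$ or $N$.*

*Proof.* We first give the nodes two aids: shared randomness, and error-free announcements in designated control slots. Step 6 removes both. Put $\mathcal K=\mathcal Q$ in case (i), and $\mathcal K=\{q:\operatorname{tr}q\le2J/\varepsilon\}$ in case (ii).

*Step 1: a finite menu of codes.* A *code* $\pi$ is a protocol of fixed length. Let $e_\pi(q_1,q_2,\dots)$ be its error probability for uniform messages when the states are independent and slot $\tau$ suffers attack $q_\tau$. Write $e_\pi(q)$ when all $q_\tau=q$. This function is continuous, because the law of $s$ (finite case) or of $Gs+z$ (Gaussian case) is continuous in total variation.

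For $q\in\mathcal K$ with $\gamma(q)>\varepsilon$, choose a code with $e_\pi(q)<\varepsilon$ and *speed* $v_\pi=\gamma(q)-\varepsilon$. This means that it carries between $v_\pi\rho_f$ and $\gamma_0\rho_f$ bits of message $f$ per slot. For the other $q$, choose the idle code, which has speed zero and never errs.

By compactness and continuity, there are a finite menu $\mathcal P$, containing the idle code, and a number $\delta\in(0,1)$ such that every profile $q$ within $\delta$ of $\mathcal K$ satisfies the following.

* **(A)** Some $\pi\in\mathcal P$ has $e_\pi(q)<\varepsilon$ and $v_\pi>\gamma(q)-2\varepsilon$.
* **(B)** If all $q_\tau$ are within $\delta$ of $q$, then $|e_\pi(q_1,q_2,\dots)-e_\pi(q)|\le\varepsilon$ for all $\pi\in\mathcal P$.

Let $\ell$ be a common multiple of the lengths of these codes.

*Step 2: making a block look like noise.* We turn a block of $m$ slots, with profile $q$, into $m$ *lanes*. Each lane provides one use of the network.

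In a finite network, assign lanes to slots by a shared uniform cyclic shift. Each lane then sees a state with law $q$.

In a Gaussian network, use a shared uniformly random orthogonal $m\times m$ matrix $O$. Each node applies $O$ to the $m$ lane values of each input coordinate before sending. It applies $O^T$ to the $m$ received values of each output coordinate. This preserves (1), the input energies and the law of the noise, which is also independent of $O$.

Let $S$ be the matrix with rows $s_t^T$. A given lane sees the state $S^Tu$, where $u$ is uniform on the unit sphere. Write $u=\xi/\|\xi\|$ with $\xi$ standard normal. Then $S^T\xi/\sqrt m$ has law $\mathcal N(0,q)$. Since $u$ and $\|\xi\|$ are independent,
$$\mathbb E\Big\|S^Tu-\frac{S^T\xi}{\sqrt m}\Big\|^2=\operatorname{tr}q\cdot\mathbb E\Big(1-\frac{\|\xi\|}{\sqrt m}\Big)^2\le\frac{2\operatorname{tr}q}{m}.$$
Shifting a nonsingular normal law by a vector $v$ changes it by $O(\|v\|)$ in total variation. So the lane's total interference is within $O(\sqrt{\operatorname{tr}q/m})$ of that under attack $q$.

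A *frame* consists of $\ell$ successive blocks, randomized independently. In a frame, every lane runs one code repeatedly, using one symbol per block. This is causal, because the inputs in a block depend only on outputs from earlier blocks. It also respects the input power limits.

*Step 3: the schedule.* Choose integers $r$ and $F$ with
$$2|\mathcal P|e^{-2\varepsilon^2r}\le\varepsilon,\qquad F\ge|\mathcal P|r/\varepsilon,$$
and put $w=\ell F$. Let $M$ bound the trace of the profiles within $\delta$ of $\mathcal K$. Choose an integer $k\ge w^3M^2/(\varepsilon\delta^2)$.

Divide the slots into $w^k$ equal consecutive *cells*, leaving $O(1)$ slots unused. The first fraction $\theta\le\varepsilon$ of each cell is for control, and the rest is for data. Regard the cells, in order, as the leaves of a complete $w$-ary tree of depth $k$. The profile of a vertex is that of all data slots below it.

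The nodes choose a shared uniform $j\in\{1,\dots,k\}$. The data slots below a vertex of depth $j$ form a block. Those below a vertex of depth $j-1$ form an *epoch*, which thus has $F$ frames.

Each epoch begins by testing every code in $r$ frames, with shared uniform messages. In each test frame, the first execution in the first lane is a *trial*. At the next control opportunity, each node announces the trials in which it decoded wrongly. The nodes select the fastest code that failed in at most $4\varepsilon r$ trials, breaking ties by a fixed rule. The idle code always qualifies.

The remaining frames use the selected code to carry the next unsent message bits, followed by zeros once a message is exhausted. These bits are masked by fresh shared uniform bits, so that the code sees uniform messages.

*Step 4: most epochs are steady.* Call an epoch *steady* if its profile $q$ is within $\delta$ of $\mathcal K$ and all its blocks have profiles within $\delta$ of $q$.

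Let $q_0,\dots,q_k$ be the profiles along the path to a uniform leaf. They form a martingale. Stop it when it first lies farther than $\delta$ from $\mathcal K$.

In case (i) it never stops, provided that $\theta$ and then $\kappa$ are small enough. Indeed, control parts, data parts and unions of consecutive cells are intervals of length proportional to $N$. Their profiles are therefore arbitrarily close to $\mathcal Q$ for small $\kappa$. Deleting the control parts from a union of cells moves its profile by $O(\theta)$, with a constant depending only on $\mathcal Q$.

In case (ii), $\operatorname{tr}q_0\le2J$. By the maximal inequality for nonnegative martingales, stopping has probability at most $\varepsilon$.

A child's trace is at most $w$ times its parent's, and $\|q\|\le\operatorname{tr}q$. So the stopped martingale has norm at most $wM$. Its increments are orthogonal, and hence their mean squares sum to at most $w^2M^2$.

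At an unstopped vertex with a child farther than $\delta$ away, the conditional mean square increment is at least $\delta^2/w$. Averaging over $j$, the expected fraction of unsteady epochs is at most
$$\varepsilon+\frac{w^3M^2}{k\delta^2}\le2\varepsilon. \tag{11}$$

*Step 5: the loss.* Fix $j$ and a steady epoch with profile $q$. By Step 2 and (B), for large $N$ each execution of $\pi$ in this epoch fails with probability within $2\varepsilon$ of $e_\pi(q)$.

The trials are independent. With probability at least $1-\varepsilon$, every code's observed failure frequency is therefore within $\varepsilon$ of its mean. Call a steady epoch *good* when this happens. By (11), the expected fraction of epochs that are not good is at most $3\varepsilon$.

In a good epoch, the code given by (A) qualifies. So the selected code has speed at least $\gamma(q)-2\varepsilon$. It also has $e_\pi(q)\le7\varepsilon$, and each of its later executions in the epoch fails with probability at most $9\varepsilon$. The expected total number of wrongly delivered bits is thus $O(\varepsilon N)$.

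It remains to count unsent bits. In an epoch that is not good, the speed is at least $0\ge\gamma(q)-\gamma_0$. Since $\gamma$ is affine, its average over the epochs is $\gamma(q_0)$, which is at least $c_0-O(\varepsilon)$. The average speed is therefore at least
$$c_0-O(\varepsilon)-\gamma_0\cdot(\text{fraction of epochs that are not good}).$$
Control and testing take $O(\varepsilon N)$ slots. So the expected number of unsent bits is also $O(\varepsilon N)$, and the expected loss is $O(\varepsilon)$.

*Step 6: removing the aids.* Following [3], draw $N^2$ independent values of the entire shared randomness. Fix the messages and the state sequence. The expected loss, averaged over the drawn values, exceeds its mean by more than $\varepsilon$ with probability at most $e^{-2\varepsilon^2N^2}$.

There are $e^{O(N)}$ message values, and in a finite network there are $e^{O(N)}$ state sequences. In a Gaussian network, the permitted sequences lie in a ball of radius $O(\sqrt N)$. They therefore contain an $\varepsilon$-net of size $e^{O(N\ln N)}$. Moving to the nearest net point changes the law of $(Gs_t+z_t)_t$, and so the expected loss, by $O(\varepsilon)$.

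By the union bound, some fixed table of $N^2$ values works for all messages and all permitted sequences. Node 1 privately chooses an entry and announces its index in the first control part.

Finally, implement each round of announcements by Lemma 1 with $T=2n+1$ and fresh coins. There are boundedly many rounds. Each carries $O(\ln N)$ bits, in phases of length proportional to $N$.

In a finite network, small $\kappa$ ensures that every phase has $\mu\ge\frac12\min_{q\in\mathcal Q}\mu(W_q)>0$. In a Gaussian network, every phase has bounded mean jamming power, so (9) applies, and the control inputs meet the power limits. All announcements therefore succeed with probability $1-o(1)$. □

*Proof of Theorem 2.* Let $q\in\mathcal Q$. Under the stationary attack $q$, the matrices $s_ts_t^T-q$ are independent and centered, with finite variance. By Kolmogorov's maximal inequality and (3), condition (2) holds with probability $1-o(1)$. Hence $\mathcal C_{\mathcal Q}\subseteq\mathcal C(q)$.

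Conversely, let $\rho$ belong to every $\mathcal C(q)$, and discard the messages of rate zero. Put $N'=\lfloor\sqrt{b_N\Delta_N}\rfloor$, so that $b_N=o(N')$ and $N'=o(\Delta_N)$. Run successive copies of the protocol of Proposition 1(i), each of length $N'$ and with fresh coins.

Condition on the jammer's coins and on the history before a copy starts. Because of the reaction delay, the states throughout that copy are then fixed. They are permitted, since $b_N\le\kappa N'$ for large $N$. Thus the whole protocol has expected loss at most some $\varepsilon'=O(\varepsilon)$.

Now encode each message in advance by a binary code that corrects a fraction $\sqrt{\varepsilon'}$ of arbitrary errors. For small $\varepsilon'$, the Gilbert–Varshamov bound provides such codes of rate $1-h_2(2\sqrt{\varepsilon'})-o(1)$, where $h_2$ is the binary entropy. By Markov's inequality, the error probability is at most $\sqrt{\varepsilon'}$. Letting $\varepsilon\to0$ sufficiently slowly with $N$ gives $\rho\in\mathcal C_{\mathcal Q}$. □

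*Proof of Theorem 3.* If $J>\operatorname{tr}q$, the stationary attack $q$ meets the energy limit with probability $1-o(1)$. Hence $C(J)\le c(q)$. Letting $J\downarrow\operatorname{tr}q$ shows that (a) implies (b).

Assume (b). We may suppose that $\beta J<1$. Apply Proposition 1(ii) with $\gamma(q)=(1-\beta\operatorname{tr}q)/\alpha$, followed by the same outer code. This gives $C(J)\ge(1-\beta J)/\alpha$. □

## 6. EXAMPLES

Theorem 2 turns capacity results for ordinary networks into results for jammed ones. For instance, let each link $e$ of a strongly connected digraph use its own band:
$$y_e=\sqrt{h_e}\,x_e+\sqrt{g_e}\,s_e+z_e .$$
Here $h_e>0$, and the noises are independent with variance $\sigma^2$.

**Corollary 1.** *In this network, against a sustained jammer with $\mathcal Q=\{q:\operatorname{tr}q\le J\}$, the throughput from node $u$ to node $v$ is*
$$\min_{D:\,u\in D,\ v\notin D}\ \ \min_{J_e\ge0,\ \sum_eJ_e\le J}\ \ \sum_{e\text{ leaving }D}\frac12\log_2\Big(1+\frac{h_eP_e}{\sigma^2+g_eJ_e}\Big).$$

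*Proof.* Under attack $q$, coding each link separately and routing a maximum flow achieves the minimum cut with $J_e=q_{ee}$. For diagonal $q$ the links are independent, and the cut-set bound gives the same value. Apply Theorem 2. □

**A weak return link.** Take two nodes, an energy-limited jammer, and a forward link with $hP=10\sigma^2$ and $gJ=20\sigma^2$. On its own, this link has capacity zero [2].

Add a return link, however weak, which the jammer may also attack. The function $\frac12\log_2(1+hP/(\sigma^2+gJ))$ is convex in $J$. Applying Theorem 3 to its tangent lines shows that this rate is achievable, and stationary noise on the forward link shows that it is optimal. The capacity is now about $0.281$ bit per slot. So the SINR of a link does not by itself decide whether the link is broken.

**Immediate overhearing.** In the same example, let the energy-limited jammer hear node 2 with a delay of one slot. It can then simulate a second copy of node 1, with its own message and receiver noise. Since $gJ\ge hP$, it can inject that copy's signal. Node 2 sees the two copies symmetrically, and the capacity is again zero. Theorems 1(b) and 3 thus need a restriction on overhearing.

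**Stored energy.** Take the path $1\to2\to3$ with noiseless return links. The first link carries one bit per slot and cannot be jammed. The second carries two bits per slot, which the jammer can erase at unit cost. Let $J=1/2$, so that $J<J^*=1$.

Every affordable stationary attack leaves rate one from node 1 to node 3. By Theorem 2, so does the sustained jammer. An energy-limited jammer can instead erase the whole second half of the transmission, and so hold the rate to $1/2$. Hence (2) cannot be replaced by a limit on total energy in Theorem 2.

## 7. CONCLUSIONS

Against a jammer with sustained power and slow reactions, every strongly connected Gaussian network can achieve any rate vector that is feasible under each affordable stationary Gaussian attack. It needs no shared key and no knowledge of the jammer's target. For such jammers this justifies the usual treatment of jamming as noise. It also shows that learning by the network fully offsets switching by the jammer.

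For energy-limited jammers that cannot overhear, the cheapest silent cut gives the exact cost of disconnecting a finite network. In strongly connected Gaussian networks, stationary noise determines all linear bounds on duration.

The results reduce jammed networks to ordinary ones, whose regions $\mathcal C(q)$ remain unknown in general. The protocols are asymptotic and are not claimed to be efficient. The exact throughput of a general network under stored energy, or against a jammer that reacts immediately, remains open.
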